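# A Sharp Gap Condition for Fisher Consistency of Angle-based Kaplan–Meier Learning of Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The angle-based weighted Kaplan–Meier method estimates a multistage, multicategory treatment regime from censored data. It is known to be Fisher consistent when the optimal treatment dominates the others by a margin, whatever treatments follow. We determine how large a treatment gap is needed. We assume independent censoring, a continuous baseline covariate, and smooth symmetric weights that tend to the treatment indicator. As the norm bound on the classification functions grows, the required gap is an explicit function of the number of remaining stages and of the extreme values of the total weight. It cannot be lowered for any such weight, and with two or more stages it vanishes exactly when the weights sum to one. For a fixed norm bound, we recover the earlier theorem under a weaker condition. For softmax weights we also prove Fisher consistency within every finite-dimensional linear class with intercepts, with no gap condition and even if the class misses the optimal regime.

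## 1 Introduction

Chronic diseases are treated through a sequence of decisions, each made in light of the patient's history. A dynamic treatment regime (DTR) specifies a rule for every decision, and an optimal DTR maximizes a long-term outcome (Murphy, 2003). In many studies this outcome is the probability of surviving to a given time, and follow-up is censored.

Goldberg and Kosorok (2012) and Cho et al. (2023) handle censored outcomes by backward recursion. Jiang et al. (2017) instead maximize a smoothed weighted Kaplan–Meier (KM) estimator. Xue et al. (2022) extend the KM approach to many stages and treatments through the angle-based coding of Zhang and Liu (2014). Their Theorem 1 says that the population maximizer recommends the optimal treatment almost surely at every stage. (We use the numbering of their 2020 arXiv version.) Its Condition 2 requires the optimal treatment to beat every competitor by a margin under every fixed sequence of later treatments. This excludes a treatment that is best only when properly followed up.

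Laha et al. (2024) later found smooth surrogates that are Fisher consistent without a gap condition. Laha et al. (2025) characterized all such surrogates among nonnegative stagewise products, and showed that theirs remain consistent in a restricted class containing the optimal DTR. Both papers study an inverse probability weighted mean. Their results do not cover the KM criterion, which is a product of ratios and can be raised by giving more weight to patients with a good prognosis. Liu et al. (2022) describe a related finite-sample effect in importance-weighted policy learning.

Less is known when the class misses the optimal rule. Kitagawa et al. (2021) treat one binary decision under constraints on the prediction set. McAllester and Keshet (2011) approach the best linear predictor in structured prediction, using ramp losses or Gaussian perturbations of all coefficients. Lei and Qu (2026) obtain restricted-class consistency for angle-based softmax weights, with a shrinking bandwidth and margin conditions.

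In this paper we show that a maximizer of the KM criterion solves a distorted Bellman equation, and we compute the worst distortion. There are three contributions.

First, consider smooth symmetric weights that tend to the treatment indicator, with a continuous baseline covariate and a large norm bound. We find the sharp gap that rules out an inferior treatment (Theorems 1 and 2). No gap is needed if the weights sum to one. With two or more stages, every other such weight needs one, including weights that are consistent for the criterion of Laha et al. (2025).

Second, for arbitrary norm bounds, we obtain the conclusion of Xue et al. for any nonzero classification function under a weaker condition and without concavity (Proposition 1).

Third, we show that softmax weights of fixed steepness find the best deterministic regime in any finite-dimensional linear class with intercepts, for any numbers of stages and treatments (Theorem 3). The global sample maximizer does so too when the propensities are known and bounded below and the penalty tends to zero (Theorem 4).

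Section 2 gives the notation and Section 3 the method. Section 4 contains the population theory, and Section 5 treats the estimator. Section 6 evaluates the gap for particular weights, and Section 7 is a discussion. Proofs are in the Appendix.

## 2 Background and notations

Let $0=t_0<t_1<\dots<t_g$ be a time grid, where $t_g$ is the target time. The survival time $T$ is positive, and failures up to $t_g$ occur on the grid. Grid points $0=\tau_0<\dots<\tau_M=t_g$ divide follow-up into $M$ stages. We write $m(s)=j$ when $\tau_{j-1}<t_s\le\tau_j$.

A patient with $T>\tau_{j-1}$ is *at risk* in stage $j$. Such a patient has history $H_j=(X_1,A_1,\dots,A_{j-1},X_j)$, with Euclidean covariates $X_i$. The patient receives $A_j\in\{1,\dots,K\}$, $K\ge2$, with probability $\pi_j(A_j\mid H_j)$. We observe $Y=T\wedge C$, $\Delta=I(T\le C)$, and the history before $Y$.

Throughout, we assume that:

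- every $\pi_j(a\mid h)$ is positive;
- the censoring time $C$ is independent of the uncensored trajectory;
- $P(C\ge t_g)>0$ and $P(T>t_g)>0$.

The quantities below have their causal meaning under the usual consistency and sequential ignorability assumptions.

Set $Q_{M+1}\equiv1$ and, for patients at risk,
$$Q_j(h,a)=E\Big[I(T>\tau_j)\max_bQ_{j+1}(H_{j+1},b)\,\Big|\,H_j=h,A_j=a\Big].$$
This is the probability of surviving $t_g$ after treatment $a$ and optimal later care. A treatment is *optimal* at $h$ if it maximizes $Q_j(h,\cdot)$.

## 3 Angle-based weighted Kaplan–Meier method

### 3.1 Survival function under weighted decision rules

Given weight vectors $w_j(h)\in(0,1]^K$, put $W_0=1$ and
$$W_j=I(T>\tau_{j-1})\prod_{i\le j}\frac{w_{i,A_i}(H_i)}{\pi_i(A_i\mid H_i)}.$$
The population KM criterion is
$$S=\prod_{s=1}^g\left\{1-\frac{E[W_{m(s)}\Delta I(Y=t_s)]}{E[W_{m(s)}I(Y\ge t_s)]}\right\}.\tag{1}$$
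The factor $P(C\ge t_s)$ cancels from each ratio, and the product telescopes within each stage. Hence
$$S=\prod_{j=1}^M\frac{N_j}{D_j},\qquad N_j=E[W_jI(T>\tau_j)],\quad D_j=E[W_j].\tag{2}$$
We have $N_0=1$ and
$$D_j=E\Big[W_{j-1}I(T>\tau_{j-1})\sum_aw_{j,a}(H_j)\Big].\tag{3}$$

A possibly randomized regime $\mu$ has survival probability
$$\mathcal V(\mu)=E\Big[\omega\prod_j\mu_j(A_j\mid H_j)\Big],\qquad \omega=\frac{I(T>t_g)}{\prod_j\pi_j(A_j\mid H_j)}.\tag{4}$$
Since $E\omega\le K^M$, the value $\mathcal V$ is continuous under pointwise convergence of regimes. If the weights sum to one, then $D_j=N_{j-1}$ and $S=N_M=\mathcal V(w)$. Otherwise $S$ need not be the survival probability of any regime.

### 3.2 Multicategory decision rules

Let $V_1,\dots,V_K$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^{K-1}$. A vector $u$ *recommends* the treatments that maximize the score $\langle V_a,u\rangle$. Let $d(u)$ be the smallest of them. Classification functions $F=(f_1,\dots,f_M)$ define the regime $d_F$ with rules $d(f_j(h))$. For a permutation $\sigma$, let $O_\sigma$ be the orthogonal map with $O_\sigma V_a=V_{\sigma(a)}$.

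Fix a surrogate $\phi:\mathbb R^{K-1}\to(0,1]^K$, and write $S(F)$ for (1) with $w_j=\phi(f_j)$. Xue et al. take $\phi_a(u)=l(\langle V_a,u\rangle)$ for an increasing function $l$. Another choice is the softmax
$$\phi_a(u)=\frac{\exp\langle V_a,u\rangle}{\sum_b\exp\langle V_b,u\rangle}.\tag{5}$$

For $\mathbf R=(R_1,\dots,R_M)$, let $\mathcal F_{\mathbf R}$ contain all measurable $F$ with $\sup_h\|f_j(h)\|\le R_j$. Put $R=\min_jR_j$. We study maximizers of $S$ over $\mathcal F_{\mathbf R}$. This covers the criterion $\log S(F)-\lambda\sum_j\sup_h\|f_j(h)\|$ of Xue et al., because a penalized maximizer also maximizes $S$ under the bounds given by its own norms.

## 4 Theory

We first define the quantities that govern Fisher consistency. Let $Z(u)=\sum_a\phi_a(u)$ be the total weight, and put
$$z=\inf_uZ(u),\qquad\nu=\sup_uZ(u),\qquad\rho=\nu/z,\qquad\delta(R)=\min_{0\le r\le R}\|\phi(rV_1)-e_1\|_1,$$
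where $e_a$ is the $a$th coordinate vector. For $k\ge0$ and $\beta\in[0,1]$, define
$$\Gamma_k(\beta)=\max_{0\le i\le k}\ \nu^{\,k-i}\Big\{1-\frac{1-\beta}{\rho^{\,i}}\Big\}.\tag{6}$$

**Condition A.** The surrogate $\phi$ is continuously differentiable, and $\phi_{\sigma(a)}(O_\sigma u)=\phi_a(u)$ for every permutation $\sigma$. For $a\ne b$, the derivative of $\phi_a-\phi_b$ in the direction $V_a-V_b$ is positive.

**Condition B.** We have $z>0$, and $\phi(rV_a)\to e_a$ as $r\to\infty$.

**Condition C.** Either the law of $X_1$ has no atoms, or $Z\equiv1$.

Conditions A and B hold for the softmax. They also hold for $l(\langle V_a,u\rangle)$ whenever $l$ is a distribution function with a continuous positive density, such as the logistic function used by Xue et al. Condition B gives $z\le1\le\nu\le\rho$ and $\delta(R)\to0$. One continuous baseline covariate is enough for Condition C. None of the conditions restricts the treatment effects.

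**Theorem 1.** *Assume Conditions A–C and $R>0$. Then $S$ has a maximizer over $\mathcal F_{\mathbf R}$. Let $\bar F$ be any maximizer, let $1\le j\le M$, and put $k=M-j$. Almost surely among patients at risk, every treatment $b$ recommended by $\bar f_j(H_j)$ satisfies*
$$\max_aQ_j(H_j,a)\le\Gamma_k\{Q_j(H_j,b)\}+k(\nu\rho)^k\delta(R).\tag{7}$$

*In particular, suppose that for some $\varepsilon>0$, almost surely at every stage, every suboptimal $b$ satisfies*
$$\max_aQ_j(H_j,a)\ge\Gamma_{M-j}\{Q_j(H_j,b)\}+\varepsilon.$$
*Then for all $R\ge R_0(\phi,M,\varepsilon)$, almost surely $\bar F$ recommends only optimal treatments at every stage.*

The bound (7) is uniform over distributions. It also holds at histories that the optimal regime never reaches. It compares treatments only under optimal later care, so the optimal treatment may do badly under other continuations. The next theorem shows that $\Gamma_k$ cannot be lowered for any surrogate in this class, at any $\beta$.

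**Theorem 2.** *Assume Conditions A and B. Let $k=M-j\ge1$, and let $0\le\beta<\alpha\le1$ satisfy $\alpha<\Gamma_k(\beta)$. There are a distribution with atomless $X_1$ and a set of stage-$j$ histories of positive probability on which*
$$Q_j(h,1)=\alpha,\qquad Q_j(h,a)=\beta\quad(a\ne1).$$
*For all sufficiently large $R$, every maximizer over $\mathcal F_{\mathbf R}$ almost surely recommends only suboptimal treatments on this set.*

**Corollary 1.** *Assume Conditions A and B and $M\ge2$. The following are equivalent.*

1. *For every distribution satisfying Condition C, the probability that a maximizer over $\mathcal F_{\mathbf R}$ recommends a suboptimal treatment at some stage tends to zero as $R\to\infty$.*
2. *$Z\equiv1$.*

*If $Z\equiv1$, this probability also tends to zero as $\lambda\downarrow0$ for maximizers of $\log S(F)-\lambda\max_j\sup_h\|f_j(h)\|$.*

For the softmax, $\Gamma_k(\beta)=\beta$. By (7), a recommended treatment then loses at most $2(M-j)(K-1)e^{-R}$ in survival probability, under every distribution.

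Theorem 1 is informative for large $R$. Xue et al. instead keep the scores in a range where $l$ is concave and bounded below. The next result covers that case. Fix a stage $j$. For $r\ge j$, let $q_r(h,a)$ be the probability of surviving $\tau_r$ given $H_j=h$ and $A_j=a$, when later treatments are drawn uniformly at random.

**Proposition 1.** *Let $\bar F$ maximize $S$ over $\mathcal F_{\mathbf R}$, with $R_j>0$. Suppose that Condition A holds, and that all coordinates of $\phi$ are at least $c$, on the ball of radius $\max_iR_i$. Then $\langle V_a,\bar f_j(h)\rangle>\langle V_b,\bar f_j(h)\rangle$ for almost every $h$ such that*
$$c^{M-j}q_M(h,a)-q_M(h,b)>\sum_{r=j}^{M-1}\Big[\{q_r(h,b)-c^{r-j}q_r(h,a)\}^++\{q_r(h,a)-c^{r+1-j}q_r(h,b)\}^+\Big].\tag{8}$$

Condition 2 of Xue et al., whose $t_{v(i)}$ is our $\tau_{i-1}$, imposes an inequality of this form separately for every sequence of later treatments. It also has extra powers of $c$, a ratio of derivative bounds and inverse propensity bounds, each of which makes it harder to satisfy. Averaging over the sequences and using convexity of $x^+$ gives (8). Thus Proposition 1 contains their Theorem 1. The requirement $R_j>0$ excludes only $\bar f_j\equiv0$, for which all treatments tie.

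We now turn to restricted classes. Let $x_j(h)\in\mathbb R^{p_j}$ be any measurable feature vector whose first coordinate is $1$. Consider $f_j=\Theta_jx_j$ with $\Theta_j\in\mathbb R^{(K-1)\times p_j}$. Write $S(\Theta)$ and $d_\Theta$ for the criterion and the regime, and let $\mathcal V_{\rm lin}=\sup_\Theta\mathcal V(d_\Theta)$.

**Theorem 3.** *With the softmax weights (5), for every distribution and every choice of features, $\sup_\Theta S(\Theta)=\mathcal V_{\rm lin}$. Moreover,*
$$S(\Theta^n)\to\sup_\Theta S(\Theta)\quad\Longrightarrow\quad\mathcal V(d_{\Theta^n})\to\mathcal V_{\rm lin}.$$

The equality of the suprema follows from the Gumbel representation of the softmax (McFadden, 1974). It parallels the argument of McAllester and Keshet (2011) for the probit loss. The substance of Theorem 3 is the implication, which concerns the deterministic regime along every maximizing sequence. Scores may tie, or tend to zero, on sets of positive probability.

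## 5 Implementation

Given $n$ independent patients, let $\widehat S(\Theta)$ be (1) with softmax weights, sample means in place of expectations, and $0/0=0$. Let $\widehat\Theta_n$ be a measurable global maximizer of $\widehat S(\Theta)\exp(-\lambda_n\|\Theta\|)$, with $\lambda_n>0$. This is the penalized linear estimator of Xue et al. with intercepts and the weights (5).

**Theorem 4.** *Suppose that the propensities are known and at least $\kappa>0$. Put $p=(K-1)\sum_jp_j$. For a universal constant $C_0$,*
$$E\sup_\Theta|\widehat S(\Theta)-S(\Theta)|\le\frac{C_0}{\kappa^MP(C\ge t_g)}\sqrt{\frac{p\log(nK)}n}.\tag{9}$$
*If $\lambda_n\to0$ at any rate, then $\mathcal V(d_{\widehat\Theta_n})\to\mathcal V_{\rm lin}$ in probability.*

The bound (9) does not involve the size of the coefficients, the size of the features or the number of grid points.

## 6 Examples

**Example 1.** Take $K=2$ and $\phi_a(u)=l(\langle V_a,u\rangle)$, with $l(x)=1/(1+ce^{-x})$ and $0<c<1$. This logistic function is concave near zero. Then
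$$Z(u)=1+\frac{1-c^2}{1+c^2+2c\cosh u},$$
so $\nu=\rho=2l(0)$. For $l(0)=0.6$ we get $\Gamma_1(0.5)=0.6$ and $\Gamma_2(0.5)=0.72$. With two later stages, a treatment giving 50% survival can therefore be preferred to one giving 71%. For large $R$ it is never preferred to one giving 73%.

**Example 2.** Take $K\ge3$ and $\phi_a(u)=l(\langle V_a,u\rangle)$, where $l$ is any distribution function with a continuous positive density. Since $Z(-rV_1)\to K-1$, we have $\rho\ge\nu\ge2$. For $k\ge2$, the term $i=1$ in (6) gives $\Gamma_k(\beta)\ge\nu-1\ge1$. With three or more stages and large $R$, the first decision can thus be wrong for any survival probabilities $\beta<\alpha<1$.

**Example 3.** Take $K=3$ and $\phi_a(u)=\prod_{b\ne a}l(\langle V_a-V_b,u\rangle)$, with $l$ the standard logistic function. Product surrogates of this type are Fisher consistent for the criterion of Laha et al. (2025). Conditions A and B hold.

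Here $1-Z$ is the probability that three independent pairwise comparisons form a cycle. The two cycles are equally likely, and the product of their probabilities is at most $4^{-3}$. Hence $Z\ge3/4$, with equality at $u=0$. It follows that $\nu=1$, $\rho=4/3$ and
$$\Gamma_k(\beta)=1-(3/4)^k(1-\beta).$$
In the KM criterion, the threshold for rejecting a treatment is a relative risk of failure of $(4/3)^k$.

## 7 Discussion

Formula (6) combines two effects. When few patients survive, the criterion favors patients who do well under every treatment, by a factor $\nu$ per stage. When most survive, it discounts foreseeable failures, by a factor $\rho$ per stage. The worst case has the first effect in the early stages and the second in the late stages. Weights that sum to one remove both.

Some questions remain open. We do not settle the boundary case $\alpha=\Gamma_k(\beta)$, the exact threshold at a fixed $R$, or whether Condition C can be dropped. Theorem 4 concerns global maximizers of a nonconcave criterion, and it gives no rate for the value of the fitted regime. Estimated propensities and dependent censoring are not treated.

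## Appendix: Proofs

We use standard measurable selection results and Lyapunov's theorem, which states that a finite atomless $\mathbb R^n$-valued measure has convex range (Aliprantis and Border, 2006).

Let $\mathbf N(F)=(N_j,D_j)_{j\le M}$. Every history contains $X_1$, so we may use different functions $F$ on different sets of values of $X_1$. If $X_1$ is atomless, Lyapunov's theorem then shows that $\mathbf N(\mathcal F_{\mathbf R})$ is convex.

### A.1 Three lemmas

**Lemma 1.** *Under Conditions A and C, $S$ has a maximizer over $\mathcal F_{\mathbf R}$.*

*Proof.* Let $\mathcal W_j$ be the compact image under $\phi$ of the ball of radius $R_j$. Allow $w_j$ to take values in $\operatorname{conv}\mathcal W_j$. As in the sequence form of von Stengel (1996), use the variables $y_j=w_j\prod_{i<j}w_{i,A_i}$.

The constraints are $y_1\in\operatorname{conv}\mathcal W_1$ and $y_j\in y_{j-1,A_{j-1}}\operatorname{conv}\mathcal W_j$. They define a convex weak-* compact subset of a product of $L^\infty$ spaces. On this set $\mathbf N$ is linear and continuous.

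At an extreme point, each $w_j$ is almost surely extreme in $\operatorname{conv}\mathcal W_j$. Otherwise we could split $w_j$ measurably as a midpoint and keep the other stages fixed, which would split $y$. Thus $w_j\in\mathcal W_j$, and every extreme point comes from some $F\in\mathcal F_{\mathbf R}$.

By the Krein–Milman and Carathéodory theorems, the compact image under $\mathbf N$ equals $\operatorname{conv}\mathbf N(\mathcal F_{\mathbf R})$. If $X_1$ is atomless, this is $\mathbf N(\mathcal F_{\mathbf R})$ itself, and the continuous function (2) attains its maximum there. If $Z\equiv1$, then $S=N_M$ is linear and is maximized at an extreme point. ∎

**Lemma 2.** *Assume Condition A. If $u$ maximizes $\langle\phi(u),y\rangle$ over the ball $\|u\|\le R$, with $R>0$, and $y_a>y_b$, then $\langle V_a,u\rangle>\langle V_b,u\rangle$.*

*Proof.* Let $e$ be the unit vector along $V_a-V_b$. Reflection in $e^\perp$ exchanges $\phi_a$ and $\phi_b$ and preserves the other coordinates. By Condition A, $\phi_a-\phi_b$ has the sign of $\langle e,u\rangle$.

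If $\langle e,u\rangle<0$, reflecting $u$ adds $\{\phi_b(u)-\phi_a(u)\}(e_a-e_b)$ to $\phi(u)$. This increases the objective.

If $\langle e,u\rangle=0$, the curve $u\cos t+Re\sin t$ stays in the ball. By the reflection symmetry and Condition A, the derivative of $\phi$ along this curve at $t=0$ is a positive multiple of $e_a-e_b$. Again the objective increases. ∎

For a maximizer $\bar F$, evaluate $N_j$ and $D_j$ at $\bar F$ and define
$$\zeta_j=N_{j-1}/D_j,\qquad\theta_j=\prod_{i\ge j}N_i/D_i,\qquad\theta_{M+1}=1.$$
By (3), $1/\zeta_j$ is a weighted average of $Z(\bar f_j)$. Hence
$$1/\nu\le\zeta_j\le1/z,\qquad0\le\theta_1\le\dots\le\theta_M\le1.\tag{10}$$
Starting from $v_{M+1}=1$, define the distorted Bellman recursion
$$\begin{aligned}\tilde Q_j(h,a)&=E[I(T>\tau_j)v_{j+1}(H_{j+1})\mid H_j=h,A_j=a],\\ v_j(h)&=\theta_j+\zeta_j\max_{\|u\|\le R_j}\sum_a\phi_a(u)\{\tilde Q_j(h,a)-\theta_j\}.\end{aligned}\tag{11}$$

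**Lemma 3.** *Assume Conditions A and C and $R>0$. Almost surely among patients at risk, $\bar f_j(H_j)$ attains the maximum in (11), and every recommended treatment maximizes $\tilde Q_j(H_j,\cdot)$.*

*Proof.* Let primes refer to another $F'\in\mathcal F_{\mathbf R}$. Put $c_j=\prod_{i\le j}\zeta_i$, with $c_0=1$. Since $S(\bar F)/N_j=c_j\theta_{j+1}$ and $S(\bar F)/D_j=c_j\theta_j$, the derivative of (2) along the segment from $\mathbf N(\bar F)$ to $\mathbf N(F')$, at its start, is
$$J(F')=\sum_jc_j(\theta_{j+1}N_j'-\theta_jD_j').$$
We have $J(F')\le0=J(\bar F)$. For atomless $X_1$ this follows from convexity of $\mathbf N(\mathcal F_{\mathbf R})$. For $Z\equiv1$ the sum telescopes to $S(F')-S(\bar F)$.

Define the slack
$$\ell_j(h,u)=v_j(h)-\theta_j-\zeta_j\sum_a\phi_a(u)\{\tilde Q_j(h,a)-\theta_j\},$$
which is nonnegative on the ball. Also put
$$B_j=c_{j-1}E[W_{j-1}'I(T>\tau_{j-1})\{v_j(H_j)-\theta_j\}],$$
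so that $B_{M+1}=0$. Conditioning on $H_j$ gives
$$B_j-c_{j-1}E[W'_{j-1}I(T>\tau_{j-1})\ell_j(H_j,f_j'(H_j))]=B_{j+1}+c_j(\theta_{j+1}N_j'-\theta_jD_j').$$
Summing over $j$ yields
$$J(F')=Ev_1(H_1)-\theta_1-\sum_jc_{j-1}E[W'_{j-1}I(T>\tau_{j-1})\ell_j(H_j,f'_j(H_j))].$$

A measurable selection in (11) makes every slack zero. Since $\bar F$ maximizes $J$ and its weights are positive, its slacks vanish almost surely. Lemma 2 gives the last assertion. ∎

### A.2 Proof of Theorem 1

Existence is Lemma 1. Write $\delta=\delta(R)$.

*Step 1: a crude bound.* We show by backward induction that $0\le\tilde Q_j\le\rho^{M-j}$. This is clear for $j=M$. Assume it at stage $j$. Some $u$ in the ball has $\zeta_jZ(u)\le1$, and this $u$ shows that $v_j\ge0$. By (10),
$$v_j\le\theta_j+\rho(\max_a\tilde Q_j-\theta_j)^+\le\rho^{M-j+1}.$$
This proves the bound at stage $j-1$. In particular, $|\tilde Q_j-\theta_j|\le\rho^{M-j}$.

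*Step 2: comparison with $Q_j$.* The function
$$\Psi_j(x)=\theta_j+\zeta_j\max\{z(x-\theta_j),\ \nu(x-\theta_j)\}$$
is increasing and convex. It is nonnegative for $x\ge0$, because $\zeta_jz\le1$. Start from $L_M^0=U_M^0=0$ and $L_M^1=U_M^1=1$, and define
$$\begin{aligned}U^0_{j-1}&=\Psi_j(U^0_j),&U^1_{j-1}&=\Psi_j(U^1_j),\\ L^0_{j-1}&=\min\{0,\theta_j+\zeta_j(L^0_j-\theta_j)\},&L^1_{j-1}&=\theta_j+\zeta_j(L^1_j-\theta_j).\end{aligned}\tag{12}$$
Put $U_j(x)=(1-x)U_j^0+xU_j^1$, and define $L_j(x)$ likewise. Note that $0\le U_j^0\le U_j^1$. We claim that
$$L_j\{Q_j(h,a)\}-(M-j)\rho^{M-j}\delta\ \le\ \tilde Q_j(h,a)\ \le\ U_j\{Q_j(h,a)\}.\tag{13}$$

For $j=M$ these are equalities. Assume (13) at stage $j$, and let $x=\max_aQ_j(h,a)$. Monotonicity and convexity give
$$v_j(h)\le\Psi_j\{\max_a\tilde Q_j(h,a)\}\le\Psi_j\{U_j(x)\}\le U_{j-1}(x).$$
For the lower bound, take an optimal $a$ and a point $u$ of the ball with $\|\phi(u)-e_a\|_1\le\delta$. Step 1 and $\zeta_j\le\rho$ give
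$$v_j(h)\ge\theta_j+\zeta_j\{\tilde Q_j(h,a)-\theta_j-\rho^{M-j}\delta\}\ge L_{j-1}(x)-(M-j+1)\rho^{M-j+1}\delta.$$

A patient who fails in stage $j-1$ contributes $0$ in place of both $x$ and $v_j$. Both bounds remain true for this patient, since $L^0_{j-1}\le0\le U^0_{j-1}$. The bounds are affine in $x$, so taking conditional expectations proves (13) at stage $j-1$.

*Step 3: the worst multipliers.* Let $\alpha,\beta\in[0,1]$ satisfy $\alpha>\Gamma_k(\beta)$. We claim that
$$L_j(\alpha)-U_j(\beta)\ge\nu^{-k}\{\alpha-\Gamma_k(\beta)\}.\tag{14}$$

Hold the $\zeta$'s fixed and regard (12) as a function of $(\theta_{j+1},\dots,\theta_M)$. By induction the $U$'s are convex in this vector and the $L$'s are concave. It therefore suffices to check (14) at the vertices of the simplex $0\le\theta_{j+1}\le\dots\le\theta_M\le1$. At a vertex, the last $i$ coordinates are $1$ and the other $k-i$ are $0$.

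Consider the last $i$ stages. There $L^1=U^1=1$. The quantities $\Lambda=1-L^0$ and $\Lambda'=1-U^0$ start at $1$ and evolve by
$$\Lambda\mapsto\max(1,\zeta\Lambda),\qquad\Lambda'\mapsto z\zeta\Lambda'.$$
Since $\nu\ge1$, $\nu\zeta\ge1$ and $\Lambda\ge1$, we have $\max(1,\zeta\Lambda)\le\nu\zeta\Lambda$. After these $i$ stages, therefore, $1\le\Lambda\le\rho^i\Lambda'$.

Each of the other $k-i$ stages multiplies the $L$'s by $\zeta$ and the $U$'s by $\nu\zeta$. Let $c_*\ge\nu^{-k}$ be the product of these $\zeta$'s. Put
$$\gamma_i=\alpha-\nu^{k-i}\{1-\rho^{-i}(1-\beta)\}\ge\alpha-\Gamma_k(\beta)>0.$$
Then
$$\begin{aligned}L_j(\alpha)-U_j(\beta)&=c_*\big[1-\Lambda(1-\alpha)-\nu^{k-i}\{1-\Lambda'(1-\beta)\}\big]\\&\ge c_*\big[\Lambda\gamma_i+(\Lambda-1)(\nu^{k-i}-1)\big]\ge c_*\gamma_i.\end{aligned}$$
This proves (14).

*Step 4: conclusion.* Let $a$ be optimal and $b$ recommended at $h$. Put $\alpha=Q_j(h,a)$ and $\beta=Q_j(h,b)$. Lemma 3 gives $\tilde Q_j(h,a)\le\tilde Q_j(h,b)$ for almost every $h$. By (13),
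$$L_j(\alpha)-U_j(\beta)\le k\rho^k\delta.$$
Either $\alpha\le\Gamma_k(\beta)$ or (14) applies, and (7) follows in both cases. For the final assertion, choose $R_0>0$ with $M(\nu\rho)^M\delta(R_0)<\varepsilon$. ∎

### A.3 Proof of Theorem 2

Choose $i$ attaining the maximum in (6), and put $m=M-i\ge j$. Treatments are assigned uniformly, there is no censoring, and a failure in stage $r$ occurs at $\tau_r$.

The covariate $X_1$ consists of an irrelevant uniform variable and a label. The label is *rare* with probability $\eta^2$ and *common* otherwise. Outcomes are as follows.

- A common patient fails in stage $m$ with probability $1-\eta$, independently of history and treatment, and otherwise survives $t_g$.
- A rare patient does not fail before stage $j$.
- A rare patient with $A_j=1$ fails in stage $j$ with probability $1-\alpha$. A survivor fails at the first stage $r\in\{j+1,\dots,m\}$ with $A_r\ne1$, and survives $t_g$ if there is none.
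- For a rare patient with $A_j\ne1$, the covariate $X_{j+1}$ reveals the outcome. The patient survives $t_g$ with probability $\beta$ and otherwise fails in stage $M$, whatever the later treatments.

On rare stage-$j$ histories, $Q_j$ has the stated values. By Lemma 3, it suffices to show that $\tilde Q_j(h,2)>\tilde Q_j(h,1)$ on these histories for every maximizer, whenever $\eta$ is small and $R$ is large. Suppose this fails along a sequence with $\eta\to0$ and $R\to\infty$. Pass to a subsequence on which each $\zeta_r$ converges. The limits are positive by (10).

Common patients contribute to $D_r$ between $z^r$ and $\nu^r$ times the probability of being common and at risk in stage $r$. The analogous bounds hold for $N_r$. Rare patients contribute at most $\nu^r\eta^2$ to either. Consequently,
$$\theta_r=O(\eta)\quad(r\le m),\qquad0<1-\theta_r=O(\eta)\quad(r>m).$$
The strict inequality holds because some rare patients fail in stage $M$.

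For a common patient at risk in a stage $r>m$, backward induction in (11) shows that $\tilde Q_r$ is constant in $a$ and at least $1$. The induction uses $\zeta_r\max_{\|u\|\le R_r}Z(u)\ge1$. Since $\theta_r<1$, Lemma 3 forces this patient to receive the largest total weight available in the ball. Common patients carry all but a vanishing fraction of $N_{r-1}$. By (3), $\zeta_r\to1/\nu$ for $r>m$.

Because $\phi$ is bounded, we can pass to the limit in (11). In the limit, the recursion acts as follows.

- For $r>m$, a vector $\tilde Q_r$ with all entries equal to $x\in[0,1]$ gives $v_r=1-(1-x)/\rho$.
- For $r\le m$, a vector with all entries equal to $x\ge0$ gives $v_r=\zeta_r\nu x$.
- For $r\le m$, the vector $xe_1$ with $x\ge0$ gives $v_r=\zeta_rx$, since $\sup\phi_1=1$.

Let $c_*>0$ be the limit of $\prod_{r=j+1}^m\zeta_r$. On rare histories,
$$\tilde Q_j(h,1)\to c_*\alpha,\qquad\tilde Q_j(h,2)\to c_*\nu^{k-i}\{1-(1-\beta)\rho^{-i}\}=c_*\Gamma_k(\beta).$$
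The second limit is larger, which is a contradiction. ∎

### A.4 Proof of Corollary 1

If $Z\not\equiv1$, then $\rho>1$ and $\Gamma_1(0)>0$. Theorem 2 shows that statement 1 fails.

If $Z\equiv1$, then $\Gamma_k(\beta)=\beta$. By (7), a suboptimal $b$ can be recommended only where
$$0<\max_aQ_j(H_j,a)-Q_j(H_j,b)\le M\delta(R).$$
The probability of this event tends to zero.

For the penalized maximizers, telescoping gives
$$E\max_aQ_1(H_1,a)-S(F)=\sum_jE\big[W_j\{\max_aQ_j(H_j,a)-Q_j(H_j,A_j)\}\big].$$
By Condition B, the infimum of the left side over bounded $F$ is zero. The left side therefore tends to zero along the penalized maximizers as $\lambda\downarrow0$.

If $\max_j\sup_h\|\bar f_j(h)\|\to\infty$, apply (7) with every $R_j$ equal to this norm. Otherwise the weights are bounded below along a subsequence. The display then shows that all treatments are optimal almost surely, and the claim is immediate. ∎

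### A.5 Proof of Proposition 1

Replace the stage-$j$ weights by $\phi(\bar f_j)+t\xi(e_a-e_b)$ and keep the other stages fixed. Here $\xi(h)\ge0$ is bounded and vanishes unless (8) holds, and $t$ is such that the weights stay in $[c,1]$.

For $r\ge j$, put
$$n_r(h,a)=E\Big[I(T>\tau_r)\prod_{j<i\le r}\frac{\phi_{A_i}(\bar f_i(H_i))}{\pi_i(A_i\mid H_i)}\,\Big|\,H_j=h,A_j=a\Big].$$
For $r<M$, define $n_r^+$ in the same way with the product extended to $i=r+1$. Then
$$c^{r-j}q_r\le K^{j-r}n_r\le q_r,\qquad c^{r+1-j}q_r\le K^{j-r-1}n_r^+\le q_r.$$

The perturbation leaves $D_j$ unchanged. By (2), the derivative of $\log S$ in $t$ is $E[W_{j-1}I(T>\tau_{j-1})\xi(H_j)\Xi(H_j)]$, where
$$\Xi(h)=\sum_{r=j}^M\frac{n_r(h,a)-n_r(h,b)}{N_r}-\sum_{r=j}^{M-1}\frac{n^+_r(h,a)-n^+_r(h,b)}{D_{r+1}}.$$
For every $t$ we have $N_r\le D_r\le KN_{r-1}$. Thus $K^r/D_r\le K^r/N_r\le K^M/N_M$. It follows that $\Xi(h)$ is at least $K^{M-j}/N_M$ times the difference between the two sides of (8). In particular, $\Xi>0$ wherever $\xi>0$.

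Suppose that $\langle V_a-V_b,\bar f_j\rangle<0$ on a set of positive probability where (8) holds. Reflect $\bar f_j$ there as in Lemma 2. This is the perturbation with $\xi=\phi_b-\phi_a$ on that set and $t=1$, so it increases $S$.

Suppose instead that the inner product is zero on such a set. Move $\bar f_j$ there along the curve of Lemma 2. The derivative of the weights at zero has the form $\xi(e_a-e_b)$, with $\xi$ positive and bounded. Again $S$ increases. Both cases contradict maximality. ∎

### A.6 Proof of Theorem 3

For $y=(y_1,\dots,y_M)$, write $\Theta+y$ for the coefficients obtained by adding $y_j$ to the stage-$j$ intercept. Fix $\gamma$ with $\langle V_1,\gamma\rangle>\dots>\langle V_K,\gamma\rangle$.

*Step 1: the supremum.* Let $G_j=\frac{K-1}K\sum_a\epsilon_{ja}V_a$, where the $\epsilon_{ja}$ are independent standard Gumbel variables. Then $G_j$ has a positive density, and $\langle V_a,G_j\rangle=\epsilon_{ja}-K^{-1}\sum_b\epsilon_{jb}$. The Gumbel representation says that $\phi_a(u)=P\{d(u+G_j)=a\}$. By (4),
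$$S(\Theta)=E_G\mathcal V(d_{\Theta+G})\le\mathcal V_{\rm lin}.\tag{15}$$
For every $u$, we have $\phi(r^2u+r\gamma)\to e_{d(u)}$ as $r\to\infty$. Hence $\sup S=\mathcal V_{\rm lin}$.

Now let $S(\Theta^n)\to\mathcal V_{\rm lin}$. It suffices to prove the conclusion along a further subsequence of any given subsequence.

*Step 2: decomposing the sequence.* Along a subsequence we can write $\Theta^n=B^n+E^n$, where $E^n\to0$ and every linear functional of $B^n$ is either constant in $n$ or tends to $\pm\infty$. Decompositions of this kind appear in Dudík et al. (2022).

To prove this, use induction on the dimension. If a subsequence converges, let $B^n$ be its limit. Otherwise pass to a subsequence with $\Theta^n/\|\Theta^n\|\to e$. Write $\Theta^n=r_ne+\Theta'^n$, where $\Theta'^n\perp e$, $r_n\to\infty$ and $\Theta'^n=o(r_n)$. Decompose $\Theta'^n=B'^n+E^n$ within $e^\perp$, and put $B^n=r_ne+B'^n$. A functional that is nonzero at $e$ diverges on $B^n$. Any other functional has the same value on $B^n$ and $B'^n$.

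Apply this to the differences of scores at a history $h$. The treatments recommended by $B^n_jx_j(h)$ eventually form a fixed set $\mathcal T_j(h)$, and their lead over the others is bounded away from zero. This gives the following property.

($*$) For each $j$ and $h$ there is $\epsilon>0$ such that, for all large $n$ and all $\|v\|\le\epsilon$, the vector $B^n_jx_j(h)+v$ recommends exactly the maximizers of $\langle V_a,v\rangle$ over $a\in\mathcal T_j(h)$.

Let $\mu^0$ be the regime that chooses uniformly from $\mathcal T_j(h)$.

*Step 3: $\mathcal V(\mu^0)=\mathcal V_{\rm lin}$.* Put $d^y_j(h)=\limsup_nd(\Theta_j^nx_j(h)+y_j)$. For fixed $h$, this sequence is eventually constant unless $y_j$ lies on one of finitely many hyperplanes. Fubini's theorem and dominated convergence give, for almost every $y$,
$$\mathcal V(d^y)=\lim_n\mathcal V(d_{\Theta^n+y})\le\mathcal V_{\rm lin}.$$
By (15), $E_G\mathcal V(d^G)=\mathcal V_{\rm lin}$. Hence $\mathcal V(d^y)=\mathcal V_{\rm lin}$ for Lebesgue-almost every $y$.

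Fix a ranking of the treatments at each stage. The vectors $y$ whose scores follow these rankings strictly form a nonempty open cone. Choose a sequence in this cone that tends to zero and satisfies $\mathcal V(d^y)=\mathcal V_{\rm lin}$. By ($*$), the regimes $d^y$ converge pointwise to the regime that chooses the highest-ranked member of $\mathcal T_j(h)$. That regime therefore has value $\mathcal V_{\rm lin}$. Averaging (4) over independent uniform rankings gives $\mathcal V(\mu^0)=\mathcal V_{\rm lin}$.

*Step 4: permuting the small part.* For permutations $\sigma=(\sigma_1,\dots,\sigma_M)$, define
$$d^{n,\sigma}_j(h)=\lim_{t\downarrow0}d\big\{B^n_jx_j(h)+O_{\sigma_j}(E^n_jx_j(h)+t\gamma)\big\}.$$
This is a pointwise limit of linear regimes, so $\mathcal V(d^{n,\sigma})\le\mathcal V_{\rm lin}$. For the identity permutations it equals $d_{\Theta^n}$.

Rank the treatments by the scores of $E^n_jx_j(h)$, breaking ties by index. By ($*$), for large $n$, the treatment $d_j^{n,\sigma}(h)$ is the $a\in\mathcal T_j(h)$ for which $\sigma_j^{-1}(a)$ ranks highest. When $\sigma_j$ is uniform, this treatment is uniform on $\mathcal T_j(h)$.

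By dominated convergence, the average of $\mathcal V(d^{n,\sigma})$ over all $\sigma$ tends to $\mathcal V(\mu^0)=\mathcal V_{\rm lin}$. Therefore
$$0\le\mathcal V_{\rm lin}-\mathcal V(d_{\Theta^n})\le\sum_\sigma\{\mathcal V_{\rm lin}-\mathcal V(d^{n,\sigma})\}\to0.\qquad∎$$

### A.7 Proof of Theorem 4

Let $a_s$ and $r_s$ be the numerator and denominator of the $s$th ratio in (1), and let $h_s=a_s/r_s$. Hats denote sample versions. Put
$$c_s=P(C\ge t_s),\qquad S_s=\prod_{i\le s}(1-h_i),\qquad B_s=\prod_{i>s}(1-\hat h_i).$$
The weights sum to one, so $r_s=c_sS_{s-1}$. Telescoping gives
$$S-\widehat S=\sum_sS_{s-1}(\hat h_s-h_s)B_s=\sum_s\frac{B_s}{c_s}\{(r_s-\hat r_s)\hat h_s+\hat a_s-a_s\}.$$
We have $\sum_s\hat h_sB_s\le1$. The sequence $B_s/c_s$ is nondecreasing and at most $1/c_g$. Summation by parts yields
$$c_g|\widehat S-S|\le\max_s|\hat r_s-r_s|+\max_s\Big|\sum_{i\ge s}(\hat a_i-a_i)\Big|.$$

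Each softmax weight $W_j$ is the average over $G$ of the indicator weight of $d_{\Theta+G}$. It is therefore enough to bound the two deviations uniformly over indicator weights of linear regimes. Both are then centered sample means of functions bounded by $\kappa^{-M}$.

On $n$ patients, the stage-$j$ decisions are determined by at most $nK^2$ linear inequalities in $(K-1)p_j$ variables. Sauer's lemma gives at most $(nK^2+1)^p$ decision patterns over all stages. Varying $s$ multiplies this count by at most $M(n+1)$.

For functions bounded by $b$ with at most $J$ patterns on any sample, symmetrization and the sub-Gaussian maximal inequality bound the expected uniform deviation by $2b\{2\log(2J)/n\}^{1/2}$. Since $M\le p$, this proves (9).

For each fixed $\Theta$, we have $\widehat S(\widehat\Theta_n)\ge\widehat S(\Theta)e^{-\lambda_n\|\Theta\|}$. Together with (9), this gives $S(\widehat\Theta_n)\to\mathcal V_{\rm lin}$ in probability. By Theorem 3, for each $\varepsilon>0$ there is $\eta>0$ such that $S(\Theta)>\mathcal V_{\rm lin}-\eta$ implies $\mathcal V(d_\Theta)>\mathcal V_{\rm lin}-\varepsilon$. The conclusion follows. ∎
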